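\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\inner}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of Safety for Ellipsoidal Hybrid Control\\ of Continuous-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the main theorem of Kaynama, Mitchell, Oishi and Dumont on safety-preserving control of linear time-invariant systems with ellipsoidal bounds on the control and the disturbance. Their hybrid controller is built from precomputed nondegenerate ellipsoidal tubes. Started in the precomputed safe set, it keeps the state within its constraints until an internal clock expires, which cannot happen before the design horizon. Our proof differentiates the quadratic form of an ellipsoid once and substitutes two controls into the result. A linear feedback shows that the tubes lie in the constraint set, and the controller's safety law shows that the state stays in the tubes. No result from reachability theory, differential games or nonsmooth analysis is used.
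\end{abstract}

\section{Introduction}

When a system with bounded actuators must respect state constraints under disturbances, it is useful to have a supervisor that permits any input while there is room to maneuver and takes over when there is none. Kaynama, Mitchell, Oishi and Dumont \cite{KMOD} construct such a supervisor for linear time-invariant (LTI) systems of high dimension. Offline, they chain together ellipsoidal approximations of backward reachable sets. Online, a two-mode automaton keeps the state in these ellipsoids, which it indexes by a \emph{pseudo-time} that may run slower than real time. Their main result \cite[Theorem~1]{KMOD} is that the closed loop is safe.

Their proof follows the classical method of extremal aiming \cite{KVa92,KVa97}. It writes the Euclidean distance to a moving ellipsoid as a maximum involving the support function, differentiates that maximum, and imports a bound on the evolution of the support function from \cite[Section~1.8]{KVa97}. It then treats optimal and non-optimal disturbances in turn, and passes through the sub-intervals one by one. Finally it invokes an approximation result for the discriminating kernel to place the ellipsoids inside the constraint set.

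Here we derive the theorem directly from the differential equations that define the ellipsoids. Section~\ref{S:problem} fixes the setting. Section~\ref{S:offline} recalls the offline construction and proves two short propositions about it. Section~\ref{S:online} recalls the controller and proves the theorem. Section~\ref{S:example} gives a scalar example, and Section~\ref{S:conc} concludes.

\subsection{Other Related Work}

We know of no independent proof of the full theorem, but there are other treatments of a single ellipsoidal tube. Villanueva \emph{et al.}\ \cite[Theorem~5 and Corollary~6]{VQDCH} prove robust invariance under a boundary feedback of the same form, for nonlinear control-affine systems. They rely on a min-max differential inequality for support functions, which in turn rests on an enclosure theorem for uncertain differential equations.

Closest to our argument is the use of the ellipsoid's own quadratic form in place of the Euclidean distance. This idea belongs to Kurzhanski and his coauthors, who develop it within Hamilton--Jacobi theory and apply it to control synthesis \cite{DK13,KV14}. Liu, Manzie and Dower \cite{LMD} obtain ellipsoidal under-approximations for disturbance-free systems in a similar way, from a comparison theorem for viscosity solutions. The quadratic form also appears in \cite{KMOD}, where it serves to blend two inputs.

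Our remaining ingredients are also standard. The estimate of the disturbance term goes back to Schweppe \cite{Sch}. Pairing an invariant ellipsoid with a linear feedback is familiar from \cite{BEFB}, and the final scalar inequality is of the kind used for barrier functions \cite{AXGT}. The speed estimate in Proposition~\ref{P:contain} is that of \cite{KMOD,HSCC}, run backward in time.

\subsection{Summary of Contributions}

The controller and the theorem are those of \cite{KMOD}. Our contribution is a proof that is shorter in three respects.
\begin{enumerate}
\item One elementary inequality gives both the invariance of the tubes and their containment in the constraint set. Reachable sets and discriminating kernels need not even be defined.
\item We do not seek a function that decreases outside the tube. A growth bound that vanishes on the boundary is enough, so no support-function calculus or Hamilton--Jacobi comparison theorem is needed.
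\item The tubes of each chain form one closed set. Examining a single excursion from that set replaces any induction over sub-intervals or mode switches.
\end{enumerate}

\section{Problem Formulation}\label{S:problem}

Write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and let $\E(q,Q):=\{q+Q^{1/2}z : |z|\le1\}$ for $Q\succeq0$. The system is
\begin{equation}\label{E:sys}
\dot x=Ax+Bu+Gv,\qquad u\in\U=\E(\mu,U),\quad v\in\V=\E(\nu,V),
\end{equation}
and its state must remain in a compact set $\K\subset\Real^n$. Our estimates hold along each trajectory separately. It therefore does not matter how $v$ is generated, and non-anticipative disturbance strategies are included.

\subsection{Preliminaries}

Put $\bar B:=(BUB^\top)^{1/2}$ and $\bar G:=(GVG^\top)^{1/2}$. Since $B\U=\E(B\mu,\bar B^2)$ and $G\V=\E(G\nu,\bar G^2)$, the velocities allowed by \eqref{E:sys} are exactly
\begin{equation}\label{E:pw}
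\dot x=Ax+B\mu+G\nu+\bar Bp+\bar Gw
\end{equation}
with $|p|\le1$ and $|w|\le1$.

Fix a horizon $\tau>0$ and a partition $P=\{0=t_0<\dots<t_N=\tau\}$ with largest step $\|P\|$. Fix any norm $\|\cdot\|$ on $\Real^n$, with associated distance $\dist$, and let $M>0$ bound $\|Ax+Bu+Gv\|$ on $\K\times\U\times\V$. As in \cite[Section~3.1]{KMOD}, the eroded constraint set is
\begin{equation}\label{E:erode}
\K_\downarrow:=\{x\in\K:\dist(x,\K^c)\ge M\|P\|\}.
\end{equation}

\section{The Ellipsoidal Tubes: Offline Phase}\label{S:offline}

\subsection{Construction}

For each direction $\gamma$ in a set $\M$, the algorithm of \cite{KMOD} works backward from an ellipsoid $K_N^\gamma\subseteq\K_\downarrow$. Given $K_k^\gamma$, it computes ellipsoids
\[
\R_k^\gamma(s)=\E(c(s),X(s)),\quad s\in[t_{k-1},t_k],\qquad \R_k^\gamma(t_k)=K_k^\gamma,
\]
from the internal approximation equations of \cite{KV02,ET}:
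\begin{subequations}\label{E:ode}
\begin{align}
\dot c&=Ac+B\mu+G\nu,\\
\dot X&=AX+XA^\top+\pi X+\pi^{-1}\bar G^2-\bar BSX^{1/2}-X^{1/2}S^\top\bar B.
\end{align}
\end{subequations}
The scalar $\pi(s)>0$ and the orthogonal matrix $S(s)$ are measurable parameters chosen according to $\gamma$. How they are chosen plays no role below. When $\bar G=0$ the two terms containing $\pi$ are omitted. The solutions are absolutely continuous, and $X(s)$ is positive definite, as the definitions of both the ellipsoids and the controller in \cite{KMOD} require.

The next target $K_{k-1}^\gamma$ is the ellipsoid of largest volume in $\K_\downarrow\cap\R_k^\gamma(t_{k-1})$. If the recursion stops early for some direction, its remaining sets are taken to be empty. All we retain from this rule is
\begin{equation}\label{E:nest}
\R_k^\gamma(t_k)\subseteq\K_\downarrow\quad(k\le N),\qquad
\R_k^\gamma(t_k)\subseteq\R_{k+1}^\gamma(t_k)\quad(k<N).
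\end{equation}
The output is $K_0^\cup(P):=\bigcup_{\gamma\in\M}K_0^\gamma$, each point of which lies in some $\R_1^\gamma(0)$.

\subsection{A Differential Inequality}

Fix $\gamma$ and $k$. For a state $x$ at time $s\in[t_{k-1},t_k]$, set
\begin{equation}\label{E:zl}
z:=X^{-1/2}(x-c),\qquad l:=X^{-1}(x-c),\qquad \phi:=\inner{x-c,X^{-1}(x-c)}=|z|^2 .
\end{equation}
Thus $x\in\R_k^\gamma(s)$ if and only if $\phi\le1$.

\begin{prop}\label{P:key}
Let $x(\cdot)$ solve \eqref{E:pw}, with $p$ and $w$ of any size. At almost every time at which $|w|\le|z|$,
\begin{equation}\label{E:key}
\dot\phi\le2\inner{\bar Bl,\;p+Sz}.
\end{equation}
\end{prop}

\begin{proof}
We have $\dot\phi=2\inner{l,\dot x-\dot c}-\inner{l,\dot Xl}$. Substitute \eqref{E:pw} and \eqref{E:ode}, and use $x-c=Xl$ and $z=X^{1/2}l$. The terms in $A$ cancel, leaving
\[
\dot\phi=2\inner{\bar Bl,\,p+Sz}+\Bigl(2\inner{\bar Gl,w}-\pi|z|^2-\pi^{-1}|\bar Gl|^2\Bigr).
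\]
The bracket is absent if $\bar G=0$. Otherwise it is nonpositive, because $2\inner{\bar Gl,w}\le\pi|w|^2+\pi^{-1}|\bar Gl|^2$.
\end{proof}

\subsection{Containment in the Constraint Set}

The first control we substitute is the one that makes the right side of \eqref{E:key} vanish.

\begin{prop}\label{P:contain}
For all $\gamma$, $k$ and $s_0\in[t_{k-1},t_k]$ we have $\R_k^\gamma(s_0)\subseteq\K$.
\end{prop}

\begin{proof}
From any $x(s_0)\in\R_k^\gamma(s_0)$, solve \eqref{E:pw} on $[s_0,t_k]$ with $p=-Sz$ and $w=0$. This is an affine differential equation with bounded measurable coefficients. By \eqref{E:key}, $\phi$ does not increase, so $|p|=|z|\le1$ throughout. Hence $x(\cdot)$ is a trajectory of \eqref{E:sys}, and $x(t_k)\in\R_k^\gamma(t_k)\subseteq\K_\downarrow$.

Suppose $x(s_0)\notin\K$, and let $s_1:=\sup\{s\in[s_0,t_k]:x(s)\notin\K\}$. Then $s_1>s_0$ because $\K$ is closed. After $s_1$ the trajectory is in $\K$, where its speed is at most $M$. Therefore
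\[
\dist(x(t_k),\K^c)\le\|x(t_k)-x(s_1)\|\le M(t_k-s_1)<M\|P\|,
\]
contrary to \eqref{E:erode}.
\end{proof}

\section{The Closed Loop: Online Phase}\label{S:online}

\subsection{The Hybrid Controller \& Its Safety}

The automaton $H$ of \cite{KMOD} stores a direction $\gamma\in\M$ and a pseudo-time $\sigma\in[0,\tau]$. The \emph{active index} is the $k$ with $\sigma\in[t_{k-1},t_k)$, or $k=N$ if $\sigma=\tau$. The \emph{active ellipsoid} is $\R_k^\gamma(\sigma)$, and the quantities \eqref{E:zl} now refer to it. The automaton starts with $\sigma=0$ and a direction for which $x_0\in\R_1^\gamma(0)$. It has two modes.
\begin{itemize}
\item In the \emph{performance mode}, any $u\in\U$ and any rate $\dot\sigma\in[0,1]$ may be used. Time can pass in this mode only while $x$ is in the interior of the active ellipsoid.
\item In the \emph{safety mode}, $\dot\sigma=1$ and $u\in\psi(l):=\argmin_{u'\in\U}\inner{l,Bu'}$.
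\end{itemize}
Transitions leave $x$ and $\sigma$ unchanged. They may replace $\gamma$, but only by a direction whose active ellipsoid contains $x$ in its interior.

If $\bar Bl\ne0$, then $\psi(l)$ is the single point $\mu-UB^\top l/|\bar Bl|$ prescribed in \cite{KMOD}. If $\bar Bl=0$, that formula is undefined, and we allow every input in $\psi(l)=\U$. In both cases, in the notation of \eqref{E:pw}, the safety law gives
\begin{equation}\label{E:law}
\inner{\bar Bl,p}=\inner{l,B(u-\mu)}=-|\bar Bl|.
\end{equation}

Collect the ellipsoids of direction $\gamma$ into the set
\[
\T^\gamma:=\bigcup_{k=1}^N\bigl\{(s,x): s\in[t_{k-1},t_k],\ x\in\R_k^\gamma(s)\bigr\}.
\]
It is closed, being a finite union of closed sets. By the second inclusion in \eqref{E:nest}, $(\sigma,x)\in\T^\gamma$ if and only if $x$ lies in the active ellipsoid. The next definition lists all that we use about $H$.

\begin{defn}[Execution]\label{D:exec}
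An \emph{execution} from $x_0$, on a time interval $J$ with least element $0$, consists of locally absolutely continuous functions $x\colon J\to\Real^n$ and $\sigma\colon J\to[0,\tau]$ and a function $\gamma\colon J\to\M$ with these properties.
\begin{enumerate}
\item[(E1)] $x(0)=x_0$ and $\sigma(0)=0$. Almost everywhere, \eqref{E:sys} holds and $0\le\dot\sigma\le1$.
\item[(E2)] For every $t\in J$ there is $t'\in[0,t]$ such that $\gamma$ is constant on $[t',t]$ and $(\sigma(t'),x(t'))\in\T^{\gamma(t)}$.
\item[(E3)] For almost every $t$ with $(\sigma(t),x(t))\notin\T^{\gamma(t)}$, we have $\dot\sigma=1$ and $u\in\psi(l)$.
\end{enumerate}
It is \emph{complete} if $\sigma$ reaches $\tau$ or $J=[0,\infty)$.
\end{defn}

Every closed-loop run of $H$ is an execution, however its non-determinism is resolved. For (E2), take $t'$ to be the time at which the current direction was selected. For (E3), note that only the safety mode is available outside the active ellipsoid. The definition places no limit on the number of mode switches.

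\begin{thm}[{Safety of the Hybrid Controller; \cite[Theorem~1]{KMOD}}]\label{T:main}
Let the tubes be constructed as in Section~\ref{S:offline}, and let $x_0\in K_0^\cup(P)$. For every disturbance with values in $\V$, every execution from $x_0$ satisfies
\[
(\sigma(t),x(t))\in\T^{\gamma(t)}\quad\text{and}\quad x(t)\in\K\qquad\text{for all }t\in J.
\]
In particular, along a complete execution one of the following holds:
\begin{enumerate}
\item[(a)] there is a time $T\ge\tau$ with $\sigma(T)=\tau$, and $x(t)\in\K$ for all $t\in[0,T]$;
\item[(b)] the pseudo-time never reaches $\tau$, and $x(t)\in\K$ for all $t\ge0$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that $(\sigma(b),x(b))\notin\T^\gamma$ for some $b\in J$, where $\gamma=\gamma(b)$. By (E2) and the closedness of $\T^\gamma$, there is a last time $a<b$ with $(\sigma(a),x(a))\in\T^\gamma$, and the direction is $\gamma$ throughout $[a,b]$. By (E3), $\dot\sigma=1$ and \eqref{E:law} hold almost everywhere on $[a,b]$. Move $b$ closer to $a$, if necessary, so that the active index $k$ is constant on $[a,b]$. Then
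\begin{equation}\label{E:exc}
\phi(a)\le1<\phi(t)\qquad\text{for }t\in(a,b].
\end{equation}
On $(a,b]$ the pseudo-time is a translate of $t$, and $|w|\le1<|z|$, so Proposition~\ref{P:key} applies. Let $L$ be the maximum of $|\bar BX^{-1/2}|$ over $[t_{k-1},t_k]$, so that $|\bar Bl|\le L|z|$. By \eqref{E:key}, \eqref{E:law} and the Cauchy--Schwarz inequality, almost everywhere on $[a,b]$,
\begin{equation}\label{E:growth}
\dot\phi\le2|\bar Bl|\,(|z|-1)\le2L\,(|z|^2-|z|)\le2L\,(\phi-1).
\end{equation}
Hence $e^{-2Lt}(\phi(t)-1)$ does not increase on $[a,b]$, which contradicts \eqref{E:exc}.

So $(\sigma(t),x(t))\in\T^{\gamma(t)}$ on $J$, and Proposition~\ref{P:contain} gives $x(t)\in\K$. Finally, (E1) gives $\sigma(t)\le t$, so $\sigma(T)=\tau$ forces $T\ge\tau$.
\end{proof}

\subsection{Remarks \& Further Considerations}

\subsubsection{The Terminal Time}

The statement in \cite{KMOD} names $T$ before the disturbance and does not list case (b). Its proof, like ours, takes $T$ to be the time at which the pseudo-time expires along the trajectory in question. Case (b) cannot be omitted, since $H$ may freeze the pseudo-time forever (Section~\ref{S:example}). If the rate is kept at or above some $\varepsilon>0$, then $\sigma(t)\ge\varepsilon t$, so every complete execution falls under (a) with $T\le\tau/\varepsilon$. With $\dot\sigma\equiv1$, the single value $T=\tau$ serves for all disturbances.

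\subsubsection{Existence of Executions}

As in \cite{KMOD}, the proof shows that all closed-loop solutions are safe, and it does not depend on their existence. Complete executions do exist for every $x_0\in K_0^\cup(P)$ and every measurable signal $v(\cdot)$ with values in $\V$. Keep the initial direction, let $\sigma(t)=t$, and use $u\in\psi(l)$, which both modes permit. On each sub-interval this gives the differential inclusion $\dot x\in Ax+B\psi(l)+Gv(t)$. Its right side has nonempty compact convex values, is measurable in $t$ and upper semicontinuous in $x$, and is bounded by a multiple of $1+|x|$. Any such inclusion has an absolutely continuous solution on the whole sub-interval, from every initial state \cite[\S5]{Dei}. Concatenating these solutions gives (E1)--(E3) on $[0,\tau]$.

\subsubsection{Blended Inputs}

To reduce chattering, \cite{KMOD} also proposes a convex combination of a performance input and the safety input, with full weight on the latter when $\phi\ge1$. This input lies in $\U$ and satisfies (E3). Theorem~\ref{T:main} therefore covers it as well.

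\section{Example}\label{S:example}

Take $\dot x=x+u$ with $\U=[-1,1]$, $\K=[-2,2]$ and no disturbance. With $M=3$ and $P=\{0,\frac13\}$ we get $\K_\downarrow=[-1,1]$. For this target and $S=1$, equations \eqref{E:ode} read $\dot c=c$ and $\dot X=2X-2X^{1/2}$. Their solution is $c\equiv0$, $X\equiv1$, so the tube is constantly $[-1,1]$.

From $x_0=0$, the choices $u\equiv0$ and $\dot\sigma\equiv0$ keep the automaton in the performance mode forever. This is case (b) of Theorem~\ref{T:main}.

At a state $x>1$ the safety law is $u=-1$, and the distance $d=x-1$ to the tube obeys $\dot d=d>0$. The intermediate assertion in the proof in \cite{KMOD} that the squared distance is non-increasing at every state thus fails as written. The quadratic form $\phi=x^2$ increases there too, which explains the form of \eqref{E:growth}. The theorem is unaffected, because a trajectory that starts in the tube never reaches such a state.

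\section{Conclusions}\label{S:conc}

For LTI dynamics and nondegenerate tubes, the safety of the controller of \cite{KMOD} follows from the inequality \eqref{E:key} and the inclusions \eqref{E:nest}. The proof uses neither the tangency of the ellipsoids to the true reachable sets nor the maximality of the inscribed ellipsoids. The parameters $\pi$ and $S$ and the intermediate targets may therefore be chosen by other rules, subject to \eqref{E:nest}, with the same guarantee. Like the original result, ours assumes exact integration and continuous state feedback. Numerical error and sampling would require additional margins.

\end{document}
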